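# The Evaluation Complexity of Maximizing a Ratio of Two Concave or Two Convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract.** A ratio of two positive concave functions, or of two positive convex functions, is to be maximized over a convex body $S\subset\mathbf R^n$, $n\ge2$, from function values and tangent planes. Convex functions are assumed to be at least 1 and to have tangent planes of slope at most $\Lambda$, measured in the norm with unit ball $S-S$. Concave functions are assumed to have tangent planes that remain nonnegative within distance $1/\Lambda$ of $S$. For every $S$, every $\Lambda\ge1$, and every relative error $\varepsilon$ below an absolute constant, the worst-case number of evaluations is determined up to a factor $C^n$, with $C$ absolute. It is $\Lambda^{(n-1)/2}\varepsilon^{-n/2}$ for two convex functions. For two concave functions it is $V\varepsilon^{-n/2}$, where $V$ is a packing number of $S$ that grows only like $(\ln\Lambda)^n$ for a fixed polytope. One deterministic algorithm, which brackets the maximum at every iteration, attains both bounds. The lower bounds hold for randomized algorithms as well.

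**Key words.** Global optimization, fractional programming, oracle complexity, Hilbert geometry.

## 1. Introduction

Let $S\subset\mathbf R^n$ be a convex body, that is, a compact convex set with nonempty interior. Let $f$ and $g$ be continuous and positive on $S$. This paper concerns the fractional program

$$\lambda^*=\max_{x\in S}\frac{f(x)}{g(x)}\tag{P}$$

when each of $f$ and $g$ is convex or concave. A concave numerator over a convex denominator can be handled by one concave program (Schaible, 1976). Pardalos and Phillips (1991) drew attention to the other three combinations, in which a local maximum need not be global. They enclosed $\lambda^*$ between converging bounds by solving the subproblem of Dinkelbach (1967),

$$\max_{x\in S}\,\bigl(f(x)-\lambda g(x)\bigr),\tag{GP}$$

for a sequence of values of $\lambda$.

The number of such subproblems has since been studied closely. Dadush *et al.* (2020) and Chen *et al.* (2025) accelerate the iteration, and minimax bounds appear in the preprint *Minimax-Optimal Root Finding for Monotone Concave Functions* (2027). These results count (GP) as a single step. When $f$ and $g$ are both concave or both convex, however, (GP) asks for the global maximum of a difference of convex functions, and nearly all of the work is done there. It is therefore natural to ask how many evaluations of $f$ and $g$ the whole problem requires.

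The standard estimate comes from polyhedral approximation. In fixed dimension, on the order of $(\Lambda/\varepsilon)^{n/2}$ tangent planes approximate a $\Lambda$-Lipschitz convex function to absolute error $\varepsilon$ (Dudley, 1974; Bronshtein and Ivanov, 1975). Pirani (2026) gives recent bounds of this kind for cutting plane methods applied to differences of convex functions. For (P), the relevant $\Lambda$ is the Lipschitz constant relative to the smallest function value. The resulting estimate is exponential in the number of digits of $\Lambda$, and it does not distinguish two concave functions from two convex ones. Convergent special-purpose algorithms exist (Gotoh and Konno, 2001; Benson, 2006), but we know of no matching upper and lower complexity bounds for either class.

Such bounds are proved here. Let $n\ge2$ and $\Lambda\ge1$, let the functions be admissible in the sense of Section 2, and let $\varepsilon$ be less than an absolute constant. Up to a factor $C^n$, the number of evaluations needed to come within a factor $e^\varepsilon$ of $\lambda^*$ is as follows.

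| $f$ and $g$ | Feasible set | Evaluations |
|---|---|---|
| both convex | any convex body | $\Lambda^{(n-1)/2}\,\varepsilon^{-n/2}$ |
| both concave | any convex body | $V(S,\Lambda)\,\varepsilon^{-n/2}$ |
| both concave | cube | $(\ln 2\Lambda)^n\,\varepsilon^{-n/2}$ |

The packing number $V(S,\Lambda)$ has order $(\ln\Lambda)^n$ for every fixed polytope. Thus, on polytopes, the two classes differ exponentially in their dependence on $\ln\Lambda$, although they lead to subproblems (GP) of the same form. The remaining case, a convex function over a concave one, is elementary and is treated in Section 5. The main theorem counts evaluations only, and not the computation between them.

Several earlier ideas are used. The algorithm combines the tangent and secant bounds of the sandwich method (see Rote, 1992) with Piyavskii's (1972) rule of evaluating where the upper estimate is largest. Packing arguments for adaptive polyhedral approximation go back to Kamenev (1992). Polytope approximation with constants of the form $C^n$ is studied by Naszódi *et al.* (2020) and Arya *et al.* (2024). Our concave lower bound uses the regions of Macbeath (1952), in the manner of the cap covering argument of Bárány and Larman (1988). Vernicos and Walsh (2021) relate polytope approximation to volume growth in Hilbert geometry, of which $V$ is a discrete analogue.

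Geometric grids are also a familiar source of logarithmic dependence on the data; see Mittal and Schulz (2013). For two concave functions on a fixed polytope, such a grid gives a bound of order $(\ln\Lambda)^n\varepsilon^{-n}$. The contribution of this paper is the correct order on every convex body, for both classes, together with a single algorithm that attains it.

## 2. Problem Formulation and Geometric Properties

Throughout, $n\ge2$ and $\Lambda\ge1$. The letters $c$ and $C$ denote positive absolute constants whose values may change from line to line. We write $|A|$ for volume, $\|\cdot\|$ for the Euclidean norm, $B=B^n$ for its unit ball, and $K^\circ$ for the polar of $K$. Symmetric means symmetric about the origin. Inscribing a double cone in $B^n$ gives $|B^n|\ge 2|B^{n-1}|/n$.

Put $D=S-S$. For an affine function $\ell$ with gradient $p$, let

$$w(\ell)=\max_S\ell-\min_S\ell=\max_{u\in D}p\cdot u .$$

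This is the slope of $\ell$ in the norm with unit ball $D$. Define

$$\Omega=S+D/\Lambda,\qquad \mathcal L=\{\ell:\ w(\ell)\le\Lambda\min_S\ell\}.$$

Then $\mathcal L$ is exactly the cone of affine functions that are nonnegative on $\Omega$.

A *tangent* of $h$ at $x\in S$ is an affine function $\ell$ with $\ell(x)=h(x)$ that lies below $h$ on $S$ in the convex case, and above $h$ on $S$ in the concave case. Each function comes with one chosen tangent at every point. An *evaluation* at $x\in S$ returns the chosen tangents of $f$ and $g$.

- A convex function $h$ is *admissible* if $h\ge1$ on $S$ and its chosen tangents satisfy $w(\ell)\le\Lambda$.
- A concave function $h$ is *admissible* if $h>0$ on $S$ and its chosen tangents belong to $\mathcal L$.

In particular, a concave function with $h\ge1$ and tangents of slope at most $\Lambda$ is admissible. For every admissible $h$, the function $\ln h$ is $\Lambda$-Lipschitz in the norm with unit ball $D$.

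An algorithm knows $S$, $\Lambda$, $\varepsilon$, and the curvature types of $f$ and $g$. It must output one of the points that it has evaluated, and it *succeeds* if this point satisfies $f(x)/g(x)\ge e^{-\varepsilon}\lambda^*$. Its *cost* is the largest number of evaluations it can make on an admissible pair.

Call two points $x,y\in S$ *distant* if some $\ell\in\mathcal L$ has $\ell(x)>2\ell(y)$ or $\ell(y)>2\ell(x)$. Let $V(S,\Lambda)$ be the largest number of pairwise distant points in $S$. It is finite, because points with $x-y\in D/\Lambda$ are not distant. It is a packing number of $S$ in the Thompson metric of the cone over $\Omega$, a close relative of the Hilbert metric.

**THEOREM 1.** *There are absolute constants $c,C,\varepsilon_0>0$ with the following property. Let $S\subset\mathbf R^n$ be a convex body, $n\ge2$, and $\Lambda\ge1$. Put $W=V(S,\Lambda)$ for the class of admissible concave pairs, and $W=\Lambda^{(n-1)/2}$ for the class of admissible convex pairs.*

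(1) *If $0<\varepsilon\le\varepsilon_0$, every randomized algorithm that succeeds with probability at least $1/2$ on each pair in the class has cost at least $c^nW\varepsilon^{-n/2}$.*

(2) *If $0<\varepsilon\le1$, the deterministic algorithm of Section 4 has cost at most $C^nW\varepsilon^{-n/2}$. It returns a point $x$ and a number $\gamma$ with $\lambda^*\le\gamma\le e^\varepsilon f(x)/g(x)$.*

Part (1) is proved in Section 3 and part (2) in Section 4. Both rest on the following geometric facts.

**LEMMA 1** (Milman 1986; see Pisier 1989, Chapter 7). *For every symmetric convex body $K\subset\mathbf R^n$ there are linear coordinates in which each of $K$ and $K^\circ$ is covered by $C^n$ translates of $B$, and $B$ is covered by $C^n$ translates of either one of them.*

**LEMMA 2.** *Let $A\subset\mathbf R^n$ be a convex body. Then*

(1) $|A-A|\le4^n|A|$ (Rogers and Shephard 1957), *and*

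(2) *some $o\in A$ satisfies $|(A-o)\cap(o-A)|\ge2^{-n}|A|$.*

Part (2) follows from the identity $\int_A|A\cap(2o-A)|\,do=2^{-n}|A|^2$.

The next lemma supplies many points that can also serve as slopes. In it, $K$ is regarded as a set of vectors, so that only the linear part of a coordinate change acts on $K$.

**LEMMA 3.** *Let $K$ be a symmetric convex body, and let $A$ be a compact subset of a translate of $K$ with $|A|\ge\theta^n|K|$. There are affine coordinates in which $|A\cap K^\circ\cap B|\ge(c\theta)^n|B|$.*

*Proof.* Use the coordinates of Lemma 1, and put $Z=K^\circ\cap B$. Some set $X=(u+K^\circ)\cap B$ has volume at least $c^n|B|$. Since $(X-X)/2\subset Z$, we get $|Z|\ge c^n|B|$.

Also $|K|\ge c^n|B|$, and $A$ is covered by $C^n$ unit balls. Hence one of these balls, $B'$, satisfies $|A\cap B'|\ge(c\theta)^n|B|$. The function $z\mapsto|A\cap B'\cap(z+Z)|$ has integral $|A\cap B'|\,|Z|$ and vanishes outside a ball of radius 2. It is therefore at least $(c\theta)^n|B|$ at some $z$. Take this $z$ as the origin. □

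The last lemma limits the size of a strictly monotone set. Its proof adds each point to its slope, as in Minty (1962).

**LEMMA 4.** *Let $K\subset\mathbf R^n$ be a symmetric convex body, $0<\eta\le1$, and $\sigma\ge0$. Consider quadruples $(x_i,a_i,p_i,b_i)$ with all $x_i$ in one translate of $K$, with $p_i\in K^\circ$, and with $a_i,b_i\in[-\sigma,\sigma]$. If*

$$(x_i-x_j)\cdot(p_i-p_j)+(a_i-a_j)(b_i-b_j)\ge\eta\qquad(i\ne j),$$

*then there are at most $C^n\eta^{-n/2}(1+\sigma/\sqrt\eta)$ of them.*

*Proof.* Pass to the coordinates of Lemma 1, transforming the $p_i$ dually so that inner products are preserved. Divide the quadruples into $C^n$ groups, in each of which the $x_i$ lie in one unit ball and the $p_i$ in another.

Since $\|u+v\|^2\ge4u\cdot v$, the points $(x_i+p_i,\,a_i+b_i)\in\mathbf R^{n+1}$ are at least $2\sqrt\eta$ apart. The open balls of radius $\sqrt\eta$ about the points of one group are thus disjoint. They lie in a cylinder of radius 3 and height $4\sigma+2\sqrt\eta$, and comparing volumes gives the bound. □

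## 3. Lower Bounds on the Number of Evaluations

The difficult instances are ratios of two piecewise affine functions that differ in a single piece.

**LEMMA 5.** *Let $x_1,\dots,x_N\in S$, let $\ell_1,\dots,\ell_N$ be affine, and suppose that $t_i=\ell_i(x_i)>0$. Assume either*

(1) *$\ell_i\in\mathcal L$ for all $i$, and $\ell_j(x_i)>e^\varepsilon t_i$ for $j\ne i$; or*

(2) *$w(\ell_i)\le\Lambda$ and $t_i>e^\varepsilon$ for all $i$, and $\ell_j(x_i)<e^{-\varepsilon}t_i$ for $j\ne i$.*

*Then success with probability at least $1/2$ requires cost at least $N/2$, for concave pairs in case (1) and for convex pairs in case (2).*

*Proof.* We may assume $N\ge2$. In case (1), put $h=\min_j\ell_j$ and $h_i=\min_{j\ne i}\ell_j$, and let instance $i$ be $(f,g)=(h_i,h)$. In case (2), add a piece $\ell_0=1$, put $h=\max_j\ell_j$ and $h_i=\max_{j\ne i}\ell_j$, and let instance $i$ be $(h,h_i)$, for $1\le i\le N$. The chosen tangent is always the active piece of smallest index. All these functions are admissible.

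Let $U_i$ be the set where the chosen tangent of $h$ is $\ell_i$. These sets are disjoint. Outside $U_i$, instance $i$ has ratio 1 and gives the same answers as $(h,h)$. At $x_i$ its ratio exceeds $e^\varepsilon$. Hence a successful run on instance $i$ must evaluate a point of $U_i$, and until it does so it agrees with the run on $(h,h)$.

For fixed random choices, an algorithm of cost $T$ run on $(h,h)$ visits at most $T$ of the sets $U_i$. Its success probability, averaged over $i$, is therefore at most $T/N$. □

*Proof of Theorem 1 (part 1) for convex pairs.* Apply Lemmas 2 and 3 with $A=S$ and $K=D$. In suitable coordinates,

$$|S\cap D^\circ\cap B|\ge(2\rho)^n|B|$$

for an absolute constant $\rho>0$. After removing $\rho B$, volume at least $\rho^n|B|$ remains. The range of $\Lambda\|x\|^2/2$ on $B$ is covered by at most $\Lambda$ unit intervals. Hence there is a function $\alpha(x)=\Lambda\|x\|^2/2-b$ for which

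$$E=\{x\in S\cap D^\circ\cap B:\ \|x\|\ge\rho,\ 1\le\alpha(x)\le2\}$$

has volume at least $\rho^n|B|/\Lambda$.

Put $r=4\sqrt{\varepsilon/\Lambda}$, and take $\varepsilon_0\le1/5$ so small that $4\sqrt{\varepsilon_0}\le\rho/2$. Choose a maximal set of points $x_1,\dots,x_N\in E$ such that, with $\alpha_i=\alpha(x_i)$,

$$\|x_i-x_j\|>r\quad\text{or}\quad|\alpha_i-\alpha_j|>4\sqrt\varepsilon\qquad(i\ne j).$$

By maximality, $E$ is covered by the sets $\{x:\|x-x_i\|\le r,\ |\alpha(x)-\alpha_i|\le4\sqrt\varepsilon\}$. On the ball of radius $r$ about $x_i$, the derivative of $\alpha$ in the direction $x_i/\|x_i\|$ is at least $\Lambda\rho/2$. Each covering set therefore has volume at most $|B^{n-1}|\,r^{n-1}\cdot16\sqrt\varepsilon/(\Lambda\rho)$. It follows that

$$N\ge c^n\Lambda^{(n-1)/2}\varepsilon^{-n/2}.$$

Now define

$$\ell_j(x)=1+\tfrac14\bigl(\alpha_j^2+2\alpha_j\Lambda\,x_j\cdot(x-x_j)\bigr).$$

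Since $x_j\in D^\circ$, we have $w(\ell_j)\le\Lambda$. Also $t_i=1+\alpha_i^2/4\in[5/4,2]$, so $t_i>e^\varepsilon$. For $j\ne i$, expansion gives

$$t_i-\ell_j(x_i)=\tfrac14\bigl((\alpha_i-\alpha_j)^2+\alpha_j\Lambda\|x_i-x_j\|^2\bigr)>4\varepsilon\ge2\varepsilon t_i .$$

Thus $\ell_j(x_i)<e^{-\varepsilon}t_i$, and Lemma 5 applies. □

For concave pairs, about $\varepsilon^{-n/2}$ pieces will be placed near each of many distant points. The difficulty is to scale these groups of pieces so that no group cuts off another. Tangents of the square root of the function $v$ below provide the right scales.

*Proof of Theorem 1 (part 1) for concave pairs.* For $x\in\Omega$ put

$$M(x)=(\Omega-x)\cap(x-\Omega),\qquad v(x)=|M(x)|^{1/n}.$$

By the Brunn–Minkowski inequality, $v$ is concave on $\Omega$. It is positive on the interior of $\Omega$, which contains $S$. If $\ell\in\mathcal L$ and $u\in M(x)$, then $\ell(x\pm u)\ge0$, and so

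$$|\ell(x+su)-\ell(x)|\le s\,\ell(x)\qquad(s\ge0).\tag{1}$$

Let $y_1,\dots,y_V\in S$ be pairwise distant, where $V=V(S,\Lambda)$. By (1), the sets $y_a+M(y_a)/3$ are disjoint.

Put $v_a=v(y_a)$, and choose an affine function $\phi_a$ with $\phi_a(y_a)=1$ and $v\le v_a\phi_a$ on $\Omega$. In particular $\phi_a\in\mathcal L$. For $s\ge2$, let $Q_a(s)=\{x\in\Omega:\phi_a(x)\le s\}$. By Lemma 2 (part 2), some $o\in Q_a(s)$ has $|M(o)|\ge2^{-n}|Q_a(s)|$. Since $v(o)\le sv_a$,

$$|Q_a(s)|\le(2sv_a)^n.\tag{2}$$

*Step 1: selecting the groups.* Put $L_a=\sqrt{v_a}\,(1+\phi_a)\in\mathcal L$. For $b\ne a$, say that $a$ *disturbs* $b$ if $L_a(y_b)\le36\sqrt{v_b}$. In that event

$$1+\phi_a(y_b)\le36\sqrt{v_b/v_a}\le36\sqrt{\phi_a(y_b)},$$

so $v_b\ge v_a/36^2$ and $\phi_a(y_b)\le36^2$. The set $y_b+M(y_b)/3$ then has volume at least $(cv_a)^n$, and by (1) it lies in $Q_a(2\cdot36^2)$. By (2) and disjointness, each $a$ disturbs at most $C^n$ indices.

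A directed graph with $V$ vertices and outdegrees at most $\Delta$ has an independent set of size at least $V/(2\Delta+1)$. Hence there is a set $J$ of at least $c^nV$ indices, none of which disturbs another.

*Step 2: the feasible points near $y_a$.* Fix $a\in J$, and write $M=M(y_a)$ and $A=S\cap(y_a+M/2)$. We claim that

$$|A|\ge32^{-n}|M|.\tag{3}$$

To see this, temporarily translate $y_a$ to the origin and put $A'=S\cap2M$. Since $0\in S$, we have $D/\Lambda\subset M$ and $S/\Lambda\subset A'$. Every $u\in M$ can be written as $u=z+d/\Lambda$ with $z\in S$ and $d\in D$. Here $z=u-d/\Lambda\in A'$, and $d/\Lambda\in A'-A'$. Thus $M\subset2(A'-A')$, and Lemma 2 gives $|M|\le8^n|A'|$. As $A'/4\subset A$, claim (3) follows.

*Step 3: the pieces of one group.* Let $K=Q_a(2)-Q_a(2)$. By (1), $A\subset Q_a(2)\subset y_a+K$. By (2) and Lemma 2, $|K|\le16^n|M|$. In view of (3), Lemma 3 gives coordinates, depending on $a$, in which $|A\cap K^\circ\cap B|\ge c^n|B|$.

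Choose in $A\cap K^\circ\cap B$ a maximal set of points $x_i$ at mutual distances greater than $12\sqrt\varepsilon$. There are at least $c^n\varepsilon^{-n/2}$ of them. Define

$$\ell_j(x)=L_a(x)-\frac{\sqrt{v_a}}8\Bigl(x_j\cdot x-\frac{\|x_j\|^2}2\Bigr).$$

For $x\in\Omega$, the point $y_a+(x-y_a)/(1+\phi_a(x))$ lies in $Q_a(2)$. Hence $x-y_a\in(1+\phi_a(x))K$. Since also $y_a-x_j\in K$ and $x_j\in K^\circ\cap B$,

$$\Bigl|x_j\cdot x-\frac{\|x_j\|^2}2\Bigr|\le|x_j\cdot(x-y_a)|+|x_j\cdot(y_a-x_j)|+\frac12\le\frac52\bigl(1+\phi_a(x)\bigr).$$

Consequently

$$\tfrac12L_a\le\ell_j\le\tfrac32L_a\quad\text{on }\Omega,\tag{4}$$

and $\ell_j\in\mathcal L$. By (1) and (4), $0<t_i=\ell_i(x_i)\le\frac92\sqrt{v_a}$. For distinct members $i,j$ of the group,

$$\ell_j(x_i)-t_i=\frac{\sqrt{v_a}}{16}\|x_i-x_j\|^2>9\varepsilon\sqrt{v_a}\ge2\varepsilon t_i\ge(e^\varepsilon-1)t_i .$$

*Step 4: different groups.* Let $\ell$ be a piece of group $a$, and let $x_i$ be a point of group $b$, where $a\ne b$ belong to $J$. By (4), (1), and the choice of $J$,

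$$\ell(x_i)\ge\tfrac12L_a(x_i)\ge\tfrac14L_a(y_b)>9\sqrt{v_b}\ge2t_i\ge e^\varepsilon t_i .$$

The groups together satisfy case (1) of Lemma 5, with $N\ge c^nV\varepsilon^{-n/2}$. □

These concave instances also satisfy an ordinary Lipschitz bound. A piece of group $a$ is at least $\sqrt{v_a}/2$ on $S$ and has slope at most $\frac92\Lambda\sqrt{v_a}$. Moreover, $v_b\le v_a\phi_a(y_b)\le(1+\Lambda)v_a$. After a common rescaling, all the functions are therefore at least 1 and have tangents of slope at most $13\Lambda^{3/2}$.

## 4. Upper Bounds and Convergence Rates

Suppose that $x_0,\dots,x_{k-1}$ have been evaluated, giving tangents $F_i$ of $f$ and $G_i$ of $g$. Below, $q$ ranges over affine functions and $i$ over $0,\dots,k-1$. For a concave pair, define

$$f_k^+(y)=\min_iF_i(y),\qquad g_k^-(y)=\min\{q(y):\ q\in\mathcal L,\ q(x_i)\ge g(x_i)\text{ for all }i\}.$$

For a convex pair, define

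$$f_k^+(y)=\max\{q(y):\ w(q)\le\Lambda,\ q(x_i)\le f(x_i)\text{ for all }i\},\qquad g_k^-(y)=\max\{1,\max_iG_i(y)\}.$$

The extrema over $q$ are attained, and all four functions are continuous and positive on $S$. In each problem over $q$, the chosen tangent at $y$ is feasible. Hence $f_k^+\ge f$ and $g_k^-\le g$. As $k$ increases, $f_k^+$ can only fall and $g_k^-$ can only rise.

Sandwich($S,f,g,\Lambda,\varepsilon$):

1. Evaluate at any $x_0\in S$, and set $k:=1$.
2. Set $\lambda_k:=\max_{i<k}f(x_i)/g(x_i)$.
3. Compute $\gamma_k:=\max_{y\in S}f_k^+(y)/g_k^-(y)$, and let $x_k$ be a maximizer.
4. If $\gamma_k\le e^\varepsilon\lambda_k$, return $\gamma_k$ and the best evaluated point.
5. Evaluate at $x_k$, set $k:=k+1$, and go to step 2.

At every iteration, $\lambda_k\le\lambda_{k+1}\le\lambda^*\le\gamma_{k+1}\le\gamma_k$. Step 3 is a global optimization problem with explicit data and needs no evaluations.

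To count the iterations, consider a finite family of pairs $(x_i,\ell_i)$, with $x_i\in S$, $\ell_i$ affine, and $t_i=\ell_i(x_i)>0$.

- It is a *concave $\delta$-packing* if $\ell_i\in\mathcal L$ and $\ell_j(x_i)\ge t_i$ for all $i,j$, and any two distinct indices can be ordered so that $\ell_j(x_i)\ge e^\delta t_i$.
- It is a *convex $\delta$-packing* if $w(\ell_i)\le\Lambda$, $t_i\ge1/2$, and $\ell_j(x_i)\le t_i$ for all $i,j$, and any two distinct indices can be ordered so that $\ell_j(x_i)\le e^{-\delta}t_i$.

**LEMMA 6.** *Let $0<\varepsilon\le1$. The points evaluated in step 5, up to any iteration, can be divided into two sets, each carrying an $(\varepsilon/2)$-packing of the same curvature type as $(f,g)$.*

*Proof.* If $x_j$ is evaluated in step 5, the test in step 4 has failed, so

$$\gamma_j\,g(x_i)>e^\varepsilon f(x_i)\qquad(i<j).\tag{5}$$

Consider first a concave pair. Put $j$ in the first set if $f_j^+(x_j)\ge e^{\varepsilon/2}f(x_j)$, and take $\ell_j=F_j$. Every $F_j$ lies above $f$. For $i<j$ in this set, $F_i(x_j)\ge f_j^+(x_j)\ge e^{\varepsilon/2}t_j$. This gives one packing.

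For the remaining $j$, let $q_j$ attain the minimum defining $g_j^-(x_j)$, and take $\ell_j=\gamma_jq_j\in\mathcal L$. Then

$$\ell_j\ge\gamma_jg_j^-\ge f_j^+\quad\text{on }S,$$

with equality at $x_j$. Thus $t_j=f_j^+(x_j)<e^{\varepsilon/2}f(x_j)$. For $i<j$ in the second set, monotonicity of $f_k^+$ and (5) give

$$\ell_i(x_j)\ge f_i^+(x_j)\ge t_j,\qquad \ell_j(x_i)\ge\gamma_jg(x_i)>e^{\varepsilon/2}t_i .$$

This gives the other packing.

Now consider a convex pair. Put $j$ in the first set if $g_j^-(x_j)\le e^{-\varepsilon/2}g(x_j)$, and take $\ell_j=G_j$. Every $G_j$ lies below $g$, and $t_j\ge1$. For $i<j$ in this set, $G_i(x_j)\le g_j^-(x_j)\le e^{-\varepsilon/2}t_j$.

For the remaining $j$, let $q_j$ attain the maximum defining $f_j^+(x_j)$, and take $\ell_j=(\lambda^*/\gamma_j)q_j$. Then $w(\ell_j)\le\Lambda$, and $\ell_j\le\lambda^*g_j^-$ on $S$ with equality at $x_j$. Hence

$$t_j>e^{-\varepsilon/2}\lambda^*g(x_j)\ge e^{-\varepsilon/2}f(x_j)\ge\tfrac12 .$$

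For $i<j$ in the second set, monotonicity of $g_k^-$ and (5) give

$$\ell_i(x_j)\le\lambda^*g_i^-(x_j)\le t_j,\qquad \ell_j(x_i)\le\frac{\lambda^*f(x_i)}{\gamma_j}<e^{-\varepsilon}\lambda^*g(x_i)<e^{-\varepsilon/2}t_i .$$

Thus both sets carry packings. □

**LEMMA 7.** *For $0<\delta\le1$, a concave $\delta$-packing has at most $C^nV(S,\Lambda)\,\delta^{-n/2}$ members.*

*Proof.* Take a largest set of pairwise distant points. Assign each $x_i$ to one of these points from which it is not distant. This gives at most $V(S,\Lambda)$ groups.

Within a group, $\ell(x_i)\le4\ell(x_j)$ for every $\ell\in\mathcal L$. In particular $t_i\le\ell_j(x_i)\le4t_j$. Rescale the functions of the group so that $\min_it_i=1$. All the numbers $\ell_j(x_i)$ then lie in $[1,16]$.

Let $p_j$ be the gradient of $\ell_j$. Let $K$ be the convex hull of the differences $x_i-x_j$, enlarged by a small ball. If the ball is small enough, $-p_j/16\in K^\circ$ for every $j$. For $i\ne j$,

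$$(x_i-x_j)\cdot(p_j-p_i)=\bigl(\ell_j(x_i)-t_i\bigr)+\bigl(\ell_i(x_j)-t_j\bigr)\ge\delta .$$

Lemma 4, with $\eta=\delta/16$ and $\sigma=0$, bounds the size of the group by $C^n\delta^{-n/2}$. □

For convex packings, a direct application of Lemma 4 gives only $C^n(\Lambda/\delta)^{n/2}$. A factor $\sqrt\Lambda$ is saved by first replacing each pair with many scaled copies.

**LEMMA 8.** *For $0<\delta\le1$, a convex $\delta$-packing has at most $C^n\Lambda^{(n-1)/2}\delta^{-n/2}$ members.*

*Proof.* Let $\tau=\min_it_i\ge1/2$. Since $t_j\le\ell_j(x_i)+\Lambda\le t_i+\Lambda$, every $t_j$ is at most $3\Lambda\tau$. Fix an integer $r\ge0$ with $2^r\le3\Lambda$, and keep only the pairs with $2^r\tau\le t_i<2^{r+1}\tau$. Assume there is at least one. Dividing their functions by $2^r\tau$, we have

$$1\le t_i\le2,\qquad w(\ell_i)\le\Lambda_r:=3\Lambda/2^r,\qquad\Lambda_r\ge1 .$$

The numbers $d_{ji}=t_i-\ell_j(x_i)$ are nonnegative, and $d_{ij}+d_{ji}\ge1-e^{-\delta}\ge\delta/2$ for $i\ne j$.

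The set $A=\{x\in S:\ell_j(x)\le3\text{ for all }j\}$ contains a neighborhood in $S$ of every $x_i$, so it is a convex body. By Lemma 2, we may place the origin in $A$ so that $K=A\cap(-A)$ has volume at least $2^{-n}|A|$. Translates of $K/2$ centered in $A$ lie in $\frac32A$, so at most $6^n$ of them can be disjoint. Hence $A$ is covered by $6^n$ translates of $K$.

Let $p_j$ be the gradient of $\ell_j$, and put $h_j=4-\ell_j(0)$. Then $1\le h_j\le4\Lambda_r$. For $u\in K$ we have $p_j\cdot u\le3-\ell_j(0)$, so $p_j/h_j\in K^\circ$. Define vectors in $\mathbf R^{n+1}$ by

$$X_i=(x_i,\,t_i-4),\qquad P_j=(p_j,\,-1)/h_j .$$

They satisfy $P_j\cdot X_i=1-d_{ji}/h_j$.

Fix a power of two $s$ with $1\le s\le4\Lambda_r$, and consider the $N_{r,s}$ pairs with $s\le h_j<2s$. Put $\eta=\delta/(16s)$. Let $\Theta\subset[1/2,1]$ consist of at least $1/(2\sqrt\eta)$ numbers spaced $\sqrt\eta$ apart. For $\theta,\theta'\in\Theta$ and $(i,\theta)\ne(j,\theta')$,

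$$(\theta X_i-\theta'X_j)\cdot(\theta P_i-\theta'P_j)=(\theta-\theta')^2+\theta\theta'\Bigl(\frac{d_{ji}}{h_j}+\frac{d_{ij}}{h_i}\Bigr)\ge\eta .$$

The first $n$ coordinates of $\theta X_i$ lie in $A$, and those of $\theta P_i$ lie in $K^\circ$. Their last coordinates have absolute values at most $3$ and $1/s$, respectively. Dividing the former by $\sqrt{3s}$ and multiplying the latter by $\sqrt{3s}$ preserves the inner products.

Lemma 4 now applies in each of the $6^n$ translates of $K$, with $\sigma=\sqrt{3/s}$. As $\sigma/\sqrt\eta=\sqrt{48/\delta}$, it gives

$$\frac{N_{r,s}}{2\sqrt\eta}\le C^n\eta^{-n/2}\delta^{-1/2},\qquad\text{and so}\qquad N_{r,s}\le C^ns^{(n-1)/2}\delta^{-n/2}.$$

Sum first over the powers of two $s\le12\Lambda/2^r$, and then over $r\ge0$. Since $n\ge2$, both sums are bounded by geometric series, and the total is at most $C^n\Lambda^{(n-1)/2}\delta^{-n/2}$. □

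Lemmas 6, 7, and 8 show that the algorithm stops after at most $C^nW\varepsilon^{-n/2}$ evaluations. This completes the proof of Theorem 1.

The tolerance enters the algorithm only through the stopping test. If the test is omitted, the bounds after $k$ evaluations therefore satisfy

$$\ln\frac{\gamma_k}{\lambda_k}\le C\Bigl(\frac Wk\Bigr)^{2/n}$$

whenever the right side is at most 1. By Theorem 1 (part 1), no algorithm of cost $k$ can guarantee a logarithmic error below $\min\{\varepsilon_0,\,c(W/k)^{2/n}\}$. In this range, the convergence rate is optimal up to a factor independent of $n$, $S$, $\Lambda$, and $k$.

## 5. Special Cases

For two convex functions, the shape of $S$ does not affect the order of the complexity. For two concave functions it does, as the following estimates show.

**THEOREM 2.** *Let $n\ge2$ and $\Lambda\ge1$.*

(1) *If $S$ is a polytope with $m$ facets, there is a constant $c_S>0$ such that*

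$$c_S(\ln2\Lambda)^n\le V(S,\Lambda)\le\bigl(Cm\ln(n\Lambda)/n\bigr)^n .$$

(2) *If $S$ is a cube, then $(c\ln2\Lambda)^n\le V(S,\Lambda)\le(C\ln2\Lambda)^n$.*

(3) *If $S$ is a Euclidean ball, then $V(S,\Lambda)\ge(\Lambda/4)^{(n-1)/2}$.*

*Proof.* (1) Let $s_1,\dots,s_m$ be the slack functions of the facets, scaled to have maximum 1 on $S$. By linear programming duality, any $\ell\in\mathcal L$ can be written as

$$\ell=\min_S\ell+\sum_r\beta_rs_r,$$

where $\beta_r\ge0$ and at most $n$ of the $\beta_r$ are nonzero. Each $\beta_r$ is at most $w(\ell)$, so $\sum_r\beta_r\le n\Lambda\min_S\ell$. With $\mu=1/(n\Lambda)$, it follows that $\ell$ is a nonnegative combination of 1 and the functions $s_r+\mu$.

Two distant points are therefore distinguished by one of the halfspaces $s_r+\mu>2^j\mu$, where $1\le j\le\lceil\log_2(1+n\Lambda)\rceil$. Any $h\ge n$ halfspaces in $\mathbf R^n$ determine at most $(eh/n)^n$ membership patterns. This proves the upper bound.

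For the lower bound, take faces $S_0\subset\dots\subset S_n=S$ with $\dim S_i=i$, and points $z_i$ in their relative interiors. For $1\le i\le n$, let $u_i$ be affine, map $S$ onto $[0,1]$, and vanish in $S$ exactly on $S_{i-1}$. Consider the points

$$x=z_0+\sum_{j=1}^n\theta_j(z_j-z_0),\qquad 1/n\ge\theta_1\ge\dots\ge\theta_n\ge1/\Lambda .$$

The function $u_i+1/\Lambda$ belongs to $\mathcal L$, and its value at $x$ lies between $u_i(z_i)\theta_i$ and $(n+1)\theta_i$. Restrict the $\theta_j$ to integer powers of a constant exceeding $2(n+1)/\min_iu_i(z_i)$. Different sequences then give distant points. For large $\Lambda$ there are at least $c_S(\ln2\Lambda)^n$ sequences, and for bounded $\Lambda$ it suffices that $V\ge1$.

(2) For $S=[0,1]^n$ one can take $\sum_r\beta_r=w(\ell)$, so the argument above works with $\mu=1/\Lambda$. The halfspaces then cut each coordinate axis into at most $C\ln2\Lambda$ intervals. Conversely, the points of $S$ whose coordinates all have the form $(3^j-1)/\Lambda$, with integers $j\ge0$, are pairwise distant.

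(3) Let $S=B$. For a unit vector $u$, the function $1-u\cdot x+2/\Lambda$ belongs to $\mathcal L$. It shows that $u$ is distant from every unit vector farther from it than $r=2/\sqrt\Lambda$. A maximal set of unit vectors at mutual distances greater than $r$ has at least $r^{-(n-1)}$ members, since the balls of radius $r$ about their projections cover $B^{n-1}$. □

On a fixed polytope, the complexity for concave pairs thus has order $(\ln\Lambda)^n\varepsilon^{-n/2}$ for large $\Lambda$. By the remark ending Section 3, the same order holds for the smaller class of concave functions that are at least 1 and have tangents of slope at most $\Lambda$.

For concave pairs on a polytope of fixed dimension, the number of arithmetic operations is also polynomial in $m$, $\ln\Lambda$, and $1/\varepsilon$. Indeed, $\mathcal L$ is defined by the inequalities $q(z)\le(1+\Lambda)q(z')$ for vertices $z,z'$ of $S$. Step 3 maximizes $t/q(y)$, where $q$ ranges over the polyhedron defining $g_k^-$, and $(y,t)$ ranges over the polytope $y\in S$, $0\le t\le f_k^+(y)$. Both sets lie in $\mathbf R^{n+1}$, and it suffices to examine all pairs of their vertices.

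Pardalos and Phillips (1991) were also interested in problems where only some of the variables cause nonconvexity. Let $S'\subset\mathbf R^{n'}$ be a convex body, and let $f$ be continuous, positive, and concave on $S'$. Let $g(x)=G(Hx)$, where $H$ is an $n\times n'$ matrix of rank $n\ge2$ and $G$ is an admissible concave function on $HS'$. Running the algorithm on the pair $(G,G)$ produces at most $C^nV(HS',\Lambda)\varepsilon^{-n/2}$ tangents $G_i$ with

$$G\le\min_iG_i\le e^\varepsilon G\quad\text{on }HS' .$$

The best solution of the problems $\max_{x\in S'}f(x)/G_i(Hx)$ is therefore within a factor $e^\varepsilon$ of optimal. Each of these problems is equivalent to one concave program. If $S'$ is a box, then $HS'$ is a zonotope with at most $2\binom{n'}{n-1}$ facets. For fixed rank $n$, the number of concave programs is then polynomial in $n'$, $\ln\Lambda$, and $1/\varepsilon$.

Finally, let $f$ be an admissible convex function and $g$ an admissible concave function. Let $\nu(\delta)$ be the least number of points of $S$ whose convex hull $P$ satisfies $S\subset P+\delta D$. For $0<\varepsilon\le1$, the least cost of a deterministic algorithm that always succeeds lies between

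$$\nu(2\varepsilon/\Lambda)\quad\text{and}\quad\nu\bigl(\varepsilon/(2\Lambda)\bigr).$$

For the upper bound, $f/g$ is quasiconvex, so its maximum on $P$ is attained at a vertex, and $\ln(f/g)$ is $2\Lambda$-Lipschitz. For the lower bound, run an algorithm on $f=g=1$ with constant tangents, and let $P$ be the convex hull of the evaluated points. If $S\not\subset P+(2\varepsilon/\Lambda)D$, separation gives an affine $\ell$ with $w(\ell)=\Lambda$, $\ell\le1$ on $P$, and $\max_S\ell>1+2\varepsilon\ge e^\varepsilon$. The algorithm then fails on $f=\max\{1,\ell\}$ and $g=1$, with the constant tangent chosen at ties.
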